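# Estimating weak FARIMA models generated by positive Harris chains: a necessary and sufficient condition for asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least squares estimator (LSE) of a weak FARIMA$(p,d,q)$ model, $|d|<1/2$, when the series is a centered, square integrable function of a stationary positive Harris recurrent Markov chain. If the chain is aperiodic and $d\neq0$, the linear innovation is never a martingale difference and never satisfies the usual mixing condition. Under standard identification conditions, we prove that three properties are equivalent: the LSE is $\sqrt n$-consistent; it is asymptotically normal at rate $\sqrt n$; an explicit vector built from the regeneration cycles has finite variance. No mixing rate and no fourth moment is assumed. The result follows from a Fox–Taqqu type theorem for quadratic forms of regenerative processes. If the cycles are independent and this vector is attracted to a stable law of index larger than one, the LSE has a stable limit. A single confidence interval is asymptotically exact in both cases, provided the limit is nondegenerate. For $d>0$, a moment of order larger than $2/d$ for the variation of the path over a cycle ensures normality, and the order $2/d$ does not. In a renewal regime switching FARIMA$(0,d,0)$ model with $d>0$ and finite fourth moments, additive noise lowers the rate of the LSE from $n^{1/2}$ to $n^{(1-2d)/(2-2d)}$.

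**AMS subject classifications:** Primary 62M10; secondary 60F05, 60J05.

**Keywords:** Nonlinear processes; weak FARIMA models; least squares; Harris recurrence; quadratic forms; stable laws; self-normalization.

## 1. Introduction

FARIMA models are the standard parametric description of long memory. A centered stationary process $X=(X_t)_{t\in\mathbb Z}$ has a FARIMA$(p,d_0,q)$ representation if
$$a(L)(1-L)^{d_0}X_t=b(L)\epsilon_t,\qquad |d_0|<1/2, \tag{1}$$
where $L$ is the lag operator, $a(z)=1-\sum_{i=1}^pa_iz^i$, $b(z)=1-\sum_{i=1}^qb_iz^i$, and the following holds.

**(A0):** The $\epsilon_t$ are centered and uncorrelated, with variance $\sigma^2\in(0,\infty)$.

The representation is called strong if $\epsilon$ is iid, semi-strong if $\epsilon$ is a martingale difference, and weak in general. A weak representation constrains only the autocovariances, so a nonlinear series can have one. For this reason Francq and Zakoïan (1998) developed the theory of the LSE for weak ARMA models. Boubacar Maïnassara, Esstafa and Saussereau (2019), hereafter BES, extended it to (1), with the aim of covering nonlinear models with long memory. They obtain asymptotic normality when $\epsilon$ has more than four moments and is strongly mixing at a sufficient rate.

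Most of the familiar nonlinear models are Markovian. Threshold, random coefficient and regime switching models are examples, and so are the duration-driven models of long memory of Taqqu and Levy (1986), Parke (1999) and Liu (2000). However, when $d_0\ne0$, no function of an aperiodic positive Harris chain satisfies the mixing assumption of BES (Proposition 1). Our purpose is to find the behavior of the LSE for this class.

We first recall the related work. The score of the LSE is essentially a Toeplitz quadratic form. Under long memory, its central limit theorem is due to Fox and Taqqu (1987) for Gaussian processes and to Giraitis and Surgailis (1990) for linear processes; see the survey of Ginovyan and Taqqu (2021). Hualde and Robinson (2011) treat martingale difference innovations, and Shao (2010) treats innovations with short-range dependence. Giraitis and Taqqu (1999) show that the rate $\sqrt n$ can fail for functions of Gaussian processes.

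Less is known for duration-driven models, which are reviewed by Deo et al. (2007). Hsieh, Hurvich and Soulier (2007) obtain limit laws for their Fourier transforms. Faÿ, Roueff and Soulier (2007) give rates for a wavelet estimator. Doukhan, Roueff and Rynkiewicz (2020) prove consistency of a Whittle estimator for trawl processes.

For additive functionals of Markov chains and for cumulative processes, necessary and sufficient conditions in terms of cycles are known (Chen, 1999; Glynn and Whitt, 2002; Bednorz, Łatuszyński and Latała, 2008). They do not apply to the score, which couples every cycle with all the others through polynomially decaying weights.

This paper has three contributions.

1. We give a necessary and sufficient condition for $\sqrt n$-asymptotic normality of the LSE under Harris recurrence and finite variance, and we obtain stable limits when the cycles are independent (Theorem 2). This rests on a theorem for quadratic forms which does not require a FARIMA spectrum (Theorem 3).
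2. We construct a confidence interval that is valid for both types of limit, when they are nondegenerate, without knowledge of the rate (Theorem 5).
3. We make the condition explicit through a sharp moment threshold (Theorem 4), and we determine the limit law in a regime switching model (Theorem 6).

The main idea is that the spectral density of $X$ already controls the Fourier transform of a block of cycles (Lemma 4). It follows that the interactions between distant cycles always obey a central limit theorem at rate $\sqrt n$, however heavy the tail of the cycle length. Only a local term can break normality.

Section 2 contains the asymptotic theory, Section 3 the confidence interval and Section 4 the examples. Section 5 concludes, and the proofs are in Section 6.

We write $\int$ for $(2\pi)^{-1}\int_{-\pi}^{\pi}d\lambda$ and $\hat x(\lambda)=\sum_tx_te^{it\lambda}$. The spectral density $f$ is normalized by $\mathrm{Cov}(X_0,X_k)=\int e^{ik\lambda}f$. For an interval $I$, $X_I$ is the sequence equal to $X$ on $I$ and to zero elsewhere. The symbol $\Rightarrow$ denotes convergence in law. Normal laws may be singular.

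## 2. Least squares estimation

### 2.1. Notations and assumptions

Let $\theta_0=(a_1,\dots,a_p,b_1,\dots,b_q,d_0)$. A generic parameter $\theta$ has polynomials $a_\theta,b_\theta$ and memory parameter $d$.

**(A1):** The polynomials $a$ and $b$ have no zero in the closed unit disk and no common zero. Moreover $\deg a=p$ or $\deg b=q$.

**(A2):** The parameter set $\Theta$ consists of the $\theta$ such that $d\in[d_1,d_2]\subset(-1/2,1/2)$ and the zeros of $a_\theta b_\theta$ have modulus at least $1+\delta$, where $\delta>0$. The point $\theta_0$ is interior to $\Theta$, and $d_1>d_0-1/2$.

Put
$$\gamma_\theta(\lambda)=\frac{a_\theta(e^{i\lambda})}{b_\theta(e^{i\lambda})}(1-e^{i\lambda})^d=\sum_{j\ge0}\gamma_j(\theta)e^{ij\lambda},$$
so that $f=\sigma^2|\gamma_{\theta_0}|^{-2}$. As in BES, the LSE $\hat\theta_n$ is a measurable minimizer over $\Theta$ of
$$\mathcal L_n(\theta)=\frac1n\sum_{t=1}^n\tilde\epsilon_t^2(\theta),\qquad \tilde\epsilon_t(\theta)=\sum_{j=0}^{t-1}\gamma_j(\theta)X_{t-j}.$$
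We also set
$$\Phi(\lambda)=\frac{\partial|\gamma_\theta(\lambda)|^2}{\partial\theta}\Big|_{\theta_0},\qquad J=\frac{\partial^2}{\partial\theta\,\partial\theta'}\int|\gamma_\theta|^2f\,\Big|_{\theta_0}.$$

Our dependence assumption concerns the observed process.

**(M):** There are an integer $m\ge0$ and variables $R_t\in\{0,1\}$ such that $(X_t,R_t)_{t\in\mathbb Z}$ is strictly stationary and ergodic, $\mathbb P(R_0=1)>0$, and the times at which $R_t=1$ are more than $m$ apart. Given $R_0=1$, the family $(X_{t-m},R_t)_{t\le0}$ is independent of $(X_t,R_t)_{t\ge1}$.

Every function of a stationary positive Harris recurrent chain on a Polish space satisfies (M), on an extension of the probability space. Indeed, some power $P^{m+1}$ of the kernel is minorized on a small set, and the splitting construction gives regeneration with lag $m$ and finite mean cycle length (Asmussen, 2003, Section VII.3; Thorisson, 2000, Section 10.4). On a countable state space one can take $m=0$.

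The next statement combines classical results and explains why a separate theory is needed.

**Proposition 1.** *Assume (A0), (A1) and $d_0\neq0$. Suppose that $\epsilon$ is strictly stationary and is either an ergodic martingale difference, or strongly mixing with $\mathbb E|\epsilon_0|^{2+\nu}<\infty$ and $\sum_h\alpha_\epsilon(h)^{\nu/(2+\nu)}<\infty$ for some $\nu>0$. Then $X$ is not a function of a stationary aperiodic positive Harris chain.*

Under (M), let $\dots<\tau_0\le0<\tau_1<\dots$ be the times at which $R_t=1$. The $i$-th *cycle* consists of the length $T_i=\tau_i-\tau_{i-1}$ and the successive values of $X$ on $(\tau_{i-1},\tau_i]$. Let $\mathcal F_i$ be generated by the cycles of index at most $i$. Under $\mathbb P^0=\mathbb P(\cdot\mid R_0=1)$ the cycles are stationary and ergodic, and $\mu:=\mathbb E^0T_1=1/\mathbb P(R_0=1)$. They are iid if $m=0$.

Let $\varphi$ be an even integrable function with values in some $\mathbb R^k$, and let $\varphi_j=\int\varphi e^{-ij\lambda}$. Define
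$$Q(I)=\sum_{s,t\in I}\varphi_{s-t}X_sX_t=\int\varphi|\hat X_I|^2,\qquad Q_n=Q((0,n]),$$
and
$$\xi_i=Q((\tau_{i-1}-m,\tau_i])-Q((\tau_{i-1}-m,\tau_{i-1}])-T_i\int\varphi f, \tag{2}$$
$$D_i=\sum_{j=i}^{i+2}\big\{\mathbb E^0[\xi_j\mid\mathcal F_i]-\mathbb E^0[\xi_j\mid\mathcal F_{i-1}]\big\}. \tag{3}$$
The integrability of $\xi_i$ is part of our results. If $m=0$, then $D_i=\xi_i-\mathbb E^0\xi_i$. If moreover $\varphi=\Phi$, then $\xi_i$ is the gradient at $\theta_0$ of the residual sum of squares of the $i$-th cycle, padded with zeros.

Stable limits arise under the following condition.

**(S):** We have $m=0$ and, under $\mathbb P^0$, $c_N^{-1}\sum_{i\le N}D_i\Rightarrow Z(1)$. Here $Z$ is a $\kappa$-stable Lévy process with $1<\kappa\le2$, the sequence $c_N$ is regularly varying with index $1/\kappa$, and $c_N/\sqrt N\to\infty$.

### 2.2. Asymptotic properties

**Theorem 2 (Limit law of the LSE).** *Assume (A0)–(A2) and (M), and take $\varphi=\Phi$ in (2) and (3). Then $\hat\theta_n\to\theta_0$ in probability, $J$ is invertible, and $\mathbb E^0|\xi_1|<\infty$.*

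*(a) The following statements are equivalent:*

- *(i) $\sqrt n(\hat\theta_n-\theta_0)$ is bounded in probability;*
- *(ii) $\sqrt n(\hat\theta_n-\theta_0)\Rightarrow\mathcal N(0,\Omega)$ for some $\Omega$;*
- *(iii) $\mathbb E^0|D_1|^2<\infty$.*

*In that case $\Omega=J^{-1}IJ^{-1}$, with $I$ given by (10).*

*(b) Under (S), $(n/c_n)(\hat\theta_n-\theta_0)\Rightarrow-J^{-1}Z(1/\mu)$.*

**Remark 1.** Condition (iii) holds if $\mathbb E^0|\xi_1|^2<\infty$, and the two conditions coincide if $m=0$. By the equivalence, (iii) does not depend on the regeneration scheme. It does not require $\mathbb E^0T_1^2<\infty$.

For $|\beta|<1$, let $\mathcal S(\beta)$ be the class of $2\pi$-periodic functions that are $C^4$ outside $2\pi\mathbb Z$ and satisfy
$$|\varphi^{(j)}(\lambda)|\le K|\lambda|^{\beta-j},\qquad 0<|\lambda|\le\pi,\quad j=0,\dots,4.$$

**Theorem 3 (Quadratic forms).** *Let $X$ be a centered process satisfying (M), with a spectral density $f\le K|\lambda|^{-2d}$, where $|d|<1/2$. Let the components of $\varphi$ be real even functions in $\mathcal S(\beta)$, where*
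$$\beta>\max(2d,d)-1/2. \tag{4}$$
*Then $\mathbb E^0|\xi_1|<\infty$, and the following holds for $\bar Q_n=Q_n-n\int\varphi f$.*

*(a) The sequence $\bar Q_n/\sqrt n$ is bounded in probability if and only if $\mathbb E^0|D_1|^2<\infty$. In that case $\bar Q_n/\sqrt n\Rightarrow\mathcal N(0,I)$.*

*(b) Under (S), $\bar Q_n/c_n\Rightarrow Z(1/\mu)$.*

For $d\ge0$, (4) is the condition on the exponents that Fox and Taqqu (1987) impose on Gaussian processes. The proofs of Theorems 3 and 2 occupy Subsections 6.2 to 6.4.

When $d_0>0$, condition (iii) can be checked without any information on the cycle lengths. Let
$$V=|X_1|+\sum_{t=1}^{T_1-1}|X_{t+1}-X_t|+|X_{T_1}|$$
be the variation of the path over the first cycle, under $\mathbb P^0$.

**Theorem 4 (A sharp moment threshold).** *(a) Assume (A0)–(A2), (M) and $d_0>0$. If $\mathbb E^0V^r<\infty$ for some $r>2/d_0$, then $\sqrt n(\hat\theta_n-\theta_0)$ is asymptotically normal.*

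*(b) For every $d_0\in(0,1/2)$ there is a weak FARIMA$(0,d_0,0)$ process, satisfying (M) with $m=0$ and $\mathbb E^0V^{2/d_0}<\infty$, for which $\sqrt n(\hat\theta_n-\theta_0)$ is not bounded in probability.*

See Subsection 6.5 for the proof.

## 3. A self-normalized confidence interval

The cycles are usually hidden, so the user does not know which part of Theorem 2 applies. We therefore combine the block normalization of Ibragimov and Müller (2010) with subsampling (Politis and Romano, 1994). Romano and Wolf (1999) used subsampling of a self-normalized statistic in the same way for a heavy-tailed mean.

Fix a vector $v\in\mathbb R^{p+q+1}$ and an integer $k\ge2$. Compute the LSE of $v'\theta_0$ on each of $k$ consecutive blocks of length $\lfloor n/k\rfloor$. Let $\Lambda_n$ be the sample standard deviation of these $k$ values, with divisor $k-1$.

Let $\hat\theta_{t,\ell}$ and $\Lambda_{t,\ell}$ be the statistics $\hat\theta_\ell$ and $\Lambda_\ell$ computed from $X_{t+1},\dots,X_{t+\ell}$. For $\alpha\in(0,1)$, let $\hat q_n$ be the empirical quantile of order $1-\alpha$ of the ratios
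$$|v'(\hat\theta_{t,\ell}-\hat\theta_n)|/\Lambda_{t,\ell},\qquad 0\le t\le n-\ell.$$
A ratio with zero denominator is set to $+\infty$.

**Theorem 5.** *Assume (A0)–(A2) and (M). Suppose either that (iii) holds and $v'\Omega v>0$, or that (S) holds for $\varphi=\Phi$ and $v'J^{-1}Z(1)$ is nondegenerate. If $\ell\to\infty$ and $\ell/n\to0$, then*
$$\mathbb P\big(|v'(\hat\theta_n-\theta_0)|\le\hat q_n\Lambda_n\big)\to1-\alpha.$$
*In the first case, $\sqrt k\,v'(\hat\theta_n-\theta_0)/\Lambda_n$ also converges to Student's law with $k-1$ degrees of freedom.*

This is proved in Subsection 6.6.

## 4. Illustrations

Let $\rho$ be the autocorrelation function of the FARIMA$(0,d,0)$ model with $0<d<1/2$. Then $\rho(k+1)/\rho(k)=(k+d)/(k+1-d)$. Hence
$$\delta_k:=\rho(k)-\rho(k+1)=\frac{(1-2d)\rho(k)}{k+1-d},\qquad \pi_k:=\delta_{k-1}-\delta_k=\frac{(2-2d)\delta_{k-1}}{k+1-d}.$$
Thus $\pi_k$ is positive and of exact order $k^{2d-3}$, and
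$$\rho(k)=\sum_{j\ge1}\pi_j(j-k)_+,\qquad k\ge0. \tag{5}$$
Parke (1999) used this type of identity to produce FARIMA autocovariances from random durations.

### 4.1. Binary series

For $u\in(0,1)$, the sequence $u+(1-u)\rho(k)$ is bounded, log-convex and equal to one at zero. By a theorem of Kaluza (1928) it is a renewal sequence. The centered indicators of the corresponding stationary renewal process have autocorrelation $\rho$. They form a two-valued weak FARIMA$(0,d,0)$ process with $V\le2$, so the LSE is asymptotically normal by Theorem 4.

The same conclusion holds for every centered alternating renewal process that satisfies (A0)–(A2) with $d_0>0$.

### 4.2. Regime switching with noise

Consider the stationary version of
$$X_t=u_i+s_ie_t,\qquad \tau_{i-1}<t\le\tau_i. \tag{6}$$
Here $(T_i)$, $((u_i,s_i))$ and $(e_t)$ are three independent iid sequences. The durations have a finite mean. The variables $u_i,s_i,e_t$ have finite fourth moments, $u_i$ and $e_t$ are centered, and $e_t$ has variance one.

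Centered squared returns have the form (6) when the volatility is constant within each regime. Squared returns are the data to which BES apply their method.

**Theorem 6.** *Suppose that (6) satisfies (A0)–(A2) with $d_0>0$, and let $\Phi_0=\int\Phi$.*

*(a) If $s_1=0$ a.s. or $\Phi_0=0$, then $\sqrt n(\hat\theta_n-\theta_0)$ is asymptotically normal.*

*(b) Otherwise*
$$n^{(1-2d_0)/(2-2d_0)}(\hat\theta_n-\theta_0)\Rightarrow-J^{-1}\Phi_0\,Z_+,$$
*where $Z_+$ is a nondegenerate centered stable variable of index $2-2d_0$, totally skewed to the right.*

*(c) Let $p=q=0$. Then $\Phi_0>0$, and the variance in (a) is positive. For each $d_0\in(0,1/2)$, cases (a) and (b) both occur, with identical autocovariances. In both cases the estimator*
$$\tilde d_n=\frac{3\hat r-1}{1+\hat r},\qquad \hat r=\frac{\hat C(2)-\hat C(3)}{\hat C(1)-\hat C(2)},\qquad \hat C(k)=\frac1n\sum_{t=1}^{n-k}X_tX_{t+k},$$
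*is asymptotically normal at rate $\sqrt n$.*

The proof is in Subsection 6.7. For $d_0=0.4$, the rate in (b) is $n^{1/6}$. Part (c) shows that, for $p=q=0$, this loss is due to the estimator.

The mechanism is simple. Fractional differencing nearly removes a constant stretch, so a long regime contributes little to the score. It does not remove noise, whose contribution is proportional to the duration. A similar alternative is known for ergodic sums of intermittent maps, according to whether the observable vanishes at the neutral point (Gouëzel, 2004).

## 5. Conclusion

For a weak FARIMA process generated by a positive Harris chain, one second moment decides whether the LSE converges at rate $\sqrt n$. When it does, the limit is normal. The autocovariances alone do not decide the question, so it is useful to have an interval that adapts to the rate.

Our results are pointwise in the law of the process, and the stable limits are proved only for independent cycles. We have not examined whether the spectral variance estimator and the partial sum normalization of BES remain valid under (M).

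## 6. Proofs

The letter $K$ stands for finite constants whose value may change.

### 6.1. Preliminary results

Put $w(\lambda)=|\lambda|^{-2d}$ and $\|x\|_w^2=\int|\hat x|^2w$. We use four known results.

**(T1)** (Hardy and Littlewood, 1936.) If $|d|<1/2$ and $\hat x\in L^2(w)$, then $\|x_I\|_w\le K\|x\|_w$, uniformly over finite intervals $I$.

**(T2)** (Maxwell and Woodroofe, 2000; Peligrad and Utev, 2005, Theorem 1.1.) Let $S_N$ be the partial sums of a centered, square integrable, stationary ergodic sequence adapted to a stationary filtration $(\mathcal F_i)$. Suppose that
$$\sum_NN^{-3/2}\|\mathbb E[S_N\mid\mathcal F_0]\|_2<\infty.$$
Then $S_N$ differs by $o(\sqrt N)$ in $L^2$ from a martingale with stationary square integrable increments. Moreover $\mathbb E\max_{j\le N}S_j^2=O(N)$, and Donsker's invariance principle holds. Together these facts give the invariance principle for vectors.

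**(T3)** (Esseen, 1968.) If $Y_1,Y_2,\dots$ are iid and $x>0$, then, with an absolute constant $K$,
$$\mathbb P(|Y_1+\dots+Y_N|\le x)\le Kx\,\big\{N\,\mathbb E[(Y_1-Y_2)^2\wedge4x^2]\big\}^{-1/2}.$$

**(T4)** (Zweimüller, 2007, Theorem 1.) Let $Y_n$ be random vectors on an ergodic probability preserving system, and suppose that applying the shift changes $Y_n$ by $o_{\mathbb P}(1)$. If $Y_n$ converges in law under one probability that is absolutely continuous with respect to $\mathbb P$, it has the same limit under $\mathbb P$.

We write $\Delta\varphi_k=\varphi_{k+1}-\varphi_k$.

**Lemma 1.** *Let $\varphi\in\mathcal S(\beta)$.*

*(a) For $j=0,1,2$ and $k\ge1$, we have $|\Delta^j\varphi_k|\le Kk^{-1-\beta-j}$.*

*(b) Suppose that $\varphi$ is real and even, $\beta\ne0$ and $0<\eta<\min(|\beta|,1+\beta)$. For each integer $M\ge1$ there is a real even trigonometric polynomial $\psi_M$ of degree at most $M$ such that*
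$$|\varphi-\psi_M|\le KM^{-\eta}|\lambda|^{\beta-\eta}.$$

*Proof.* (a) The number $\Delta^j\varphi_k$ is the $k$-th Fourier coefficient of $(e^{-i\lambda}-1)^j\varphi$. Split this function with a smooth cutoff at $|\lambda|\approx1/k$. The inner part has integral $O(k^{-1-\beta-j})$ in absolute value. Four integrations by parts bound the contribution of the outer part by $Kk^{-4}\int_{|\lambda|>1/(2k)}|\lambda|^{\beta+j-4}$. This has the same order, because $\beta+j<3$.

(b) If $\beta>0$, take $\psi_M=\sum_{|k|\le M}\varphi_ke^{ik\lambda}+\sum_{|k|>M}\varphi_k$. Then
$$|\varphi-\psi_M|=\Big|\sum_{|k|>M}\varphi_k(\cos k\lambda-1)\Big|\le K\sum_{k>M}k^{-1-\beta}|k\lambda|^{\beta-\eta},$$
which gives the claim.

If $\beta<0$, take the Fourier partial sum. The Fourier series converges to $\varphi$ at every $\lambda\ne0$. Summation by parts bounds its tail by $KM^{-1-\beta}/|\lambda|$. When $M|\lambda|<1$, bounding the terms with $k\le1/|\lambda|$ directly gives instead $K|\lambda|^\beta$. So the tail is at most $K|\lambda|^\beta\min\{1,(M|\lambda|)^{-1-\beta}\}\le K|\lambda|^\beta(M|\lambda|)^{-\eta}$. ∎

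**Lemma 2.** *Suppose that $f\le Kw$ with $|d|<1/2$, and that $\varphi\in\mathcal S(\beta)$ with $\beta>d-1/2$. For $j=0,1$ and $t\ge1$,*
$$\sup_{r\ge t}\Big\|\sum_{k=t}^r\Delta^j\varphi_kX_{-k}\Big\|_2\le Kt^{d-1/2-\beta-j}.$$
*In particular the corresponding series converge in $L^2$.*

*Proof.* We have
$$\|X_1+\dots+X_k\|_2^2\le K\int\min(k^2,\lambda^{-2})w\le Kk^{1+2d}. \tag{7}$$
Summation by parts and Lemma 1(a) bound the norm in the statement by $Kr^{d-1/2-\beta-j}+K\sum_{k\ge t}k^{d-3/2-\beta-j}$. ∎

*Proof of Proposition 1.* Let $S_n=X_1+\dots+X_n$. Its $L^2$ norm has exact order $n^{1/2+d_0}$. By Proposition 4 and Corollary 7 of Peligrad and Utev (2006), $S_n/\|S_n\|_2\Rightarrow\mathcal N(0,1)$. For a strongly mixing sequence, a normal limit forces the normalization to be $n^{1/2}$ times a slowly varying function (Ibragimov and Linnik, 1971, Theorem 18.1.1). Hence $X$ is not strongly mixing. A stationary aperiodic positive Harris chain is strongly mixing, and so is any function of it. ∎

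### 6.2. Decomposition into cycles

We work under the assumptions of Theorem 3, one component of $\varphi$ at a time. Lowering $\beta$ slightly, we may assume $\beta\ne0$. Fix $\eta<1/2$ as in Lemma 1(b), so small that $\beta-\eta$ still satisfies (4). Define
$$H_t=\varphi_0X_t^2+2X_t\sum_{k\ge1}\varphi_kX_{t-k}-\int\varphi f.$$

**Lemma 3.** *The stationary sequence $(H_t)$ is integrable and centered, and $\mathbb E|\bar Q_n-\sum_{t=1}^nH_t|=o(\sqrt n)$.*

*Proof.* Integrability follows from Lemma 2. By Lemma 1(b),
$$\sum_{|k|\le M}\varphi_k\mathrm{Cov}(X_0,X_k)=\int\psi_Mf+o(1)\to\int\varphi f,$$
so $\mathbb EH_t=0$.

Next, $\sum_{t=1}^nH_t-\bar Q_n=2\sum_{t=1}^nX_tW_t$, where $W_t=\sum_{s\ge0}\varphi_{t+s}X_{-s}$. Lemma 2 gives $\|W_t\|_2\le Kt^{d-1/2-\beta}$ and $\|W_{t+1}-W_t\|_2\le Kt^{d-3/2-\beta}$. Summing by parts and using (7) and the Cauchy–Schwarz inequality, we get
$$\mathbb E\Big|\sum_{t=1}^nX_tW_t\Big|\le Kn^{2d-\beta}+K\sum_{t<n}t^{2d-\beta-1}.$$
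This is $o(\sqrt n)$ by (4). ∎

In the rest of this subsection, expectations and $L^2$ norms refer to $\mathbb P^0$. Note that $\mathbb P^0\le\mu\mathbb P$. Let $\mathsf S$ be the shift of the time origin to $\tau_1$. It is invertible, preserves $\mathbb P^0$ and is ergodic. Put
$$\mathcal G_i=\sigma(T_j,\ j\le i;\ X_{\tau_i-t},\ t\ge m).$$
Then $\mathcal F_{i-1}\subset\mathcal G_i\subset\mathcal F_i$. By (M), the cycles of index larger than $i$ are independent of $\mathcal G_i$.

The next lemma is the main estimate.

**Lemma 4.** *If $s>\max(-1,2d-1)$, then for all $N\ge1$,*
$$\mathbb E^0\int|\lambda|^s|\hat X_{(0,\tau_N]}|^2\le KN.$$

*Proof.* Let $g$ be a real sequence with finite support; the constants below do not depend on $g$. For $h\in\mathbb Z$ put $A_h=\sum_tg_{t-h}X_t$. Then $\mathbb E^0A_h^2\le\mu\mathbb EA_h^2\le K\|g\|_w^2$.

*Step 1: martingale increments.* For $i\ge1$ let
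$$y_i(h)=\mathbb E^0[A_h\mid\mathcal G_i]-\mathbb E^0[A_h\mid\mathcal G_{i-1}].$$
The time $\tau_{i-1}$ is $\mathcal G_{i-1}$-measurable, so $y_i(h)=y_1(k)\circ\mathsf S^{i-1}$ on $\{\tau_{i-1}=h-k\}$. Therefore
$$\mathbb E^0y_i(h)^2=\sum_{k\in\mathbb Z}\mathbb E^0\big[y_1(k)^2\,\mathbf 1\{h=k-\tau_{1-i}\}\big].$$
In particular $\sum_h\mathbb E^0y_i(h)^2$ does not depend on $i$.

By orthogonality, $\sum_{i\ge1}\mathbb E^0y_i(h)^2\le K\|g\|_w^2$. Averaging this over $1\le h\le M$ gives
$$\sum_k\mathbb E^0\Big[y_1(k)^2\,\frac{\#\{i\ge1:1\le k-\tau_{1-i}\le M\}}M\Big]\le K\|g\|_w^2.$$
For each $k$, the ratio tends to $1/\mu$ almost surely as $M\to\infty$. Fatou's lemma yields $\sum_k\mathbb E^0y_1(k)^2\le K\|g\|_w^2$. Using orthogonality again,
$$\sum_h\big\|\mathbb E^0[A_h\mid\mathcal G_N]-\mathbb E^0[A_h\mid\mathcal G_0]\big\|_2^2\le KN\|g\|_w^2.$$

*Step 2: the conditional expectations.* By (M), for $N\ge0$,
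$$\mathbb E^0[A_h\mid\mathcal G_N]=\sum_{t\le\tau_N}g_{t-h}X_t+r_N(h)+z(h-\tau_N),$$
where
$$z(h)=\mathbb E^0\sum_{t\ge1}g_{t-h}X_t,\qquad r_N(h)=\sum_{j=0}^{m-1}g_{\tau_N-j-h}\big(\mathbb E^0[X_{\tau_N-j}\mid\mathcal G_N]-X_{\tau_N-j}\big).$$
Since $\mathbb E^0X_{\tau_N-j}^2=\mathbb E^0X_{-j}^2\le\mu\mathbb EX_0^2$, we have $\sum_h\mathbb E^0r_N(h)^2\le K\int|\hat g|^2$.

By (T1) and $\mathbb P^0\le\mu\mathbb P$, the linear form $x\mapsto\mathbb E^0\sum_{t\ge1}x_tX_t$ is bounded by $K\|x\|_w$ on finitely supported sequences. It therefore equals $\int\hat x\,\Upsilon$ for a function $\Upsilon$ with $\int|\Upsilon|^2/w<\infty$. Thus $z(h)=\int e^{ih\lambda}\hat g\,\Upsilon$. For $k\ge1$, Parseval's identity and $|e^{ik\lambda}-1|^2\le2k|\lambda|$ give
$$\sum_h|z(h-k)-z(h)|^2=\int|\hat g|^2|\Upsilon|^2|e^{ik\lambda}-1|^2\le Kk\sup_\lambda|\lambda|w|\hat g|^2.$$
We apply this with $k=\tau_N$, whose mean is $N\mu$.

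*Step 3: conclusion.* By Parseval's identity,
$$\sum_h\Big|\sum_{0<t\le\tau_N}g_{t-h}X_t\Big|^2=\int|\hat g|^2|\hat X_{(0,\tau_N]}|^2.$$
Subtract the formulas of Step 2 for $N$ and for $0$, and use the three bounds obtained above. With $G=|\hat g|^2$ we find
$$\mathbb E^0\int G\,|\hat X_{(0,\tau_N]}|^2\le KN\Big\{\int G(1+w)+\sup_\lambda|\lambda|wG\Big\}.$$
The function $w$ is integrable and $|\lambda|w$ is bounded. So the inequality extends to every continuous even $G\ge0$, by uniform approximation of $\sqrt G$ with cosine polynomials and Fatou's lemma.

Take $G=\min(|\lambda|^s,M)$ and let $M\to\infty$. The right side stays bounded by $KN$ because of the condition on $s$. ∎

We can now bound the interaction between the past and the next $N$ cycles,
$$B_N(\varphi)=\sum_{0<t\le\tau_N}X_t\sum_{s\le-m}\varphi_{t-s}X_s.$$

**Lemma 5.** *We have $\|B_N(\varphi)\|_2\le KN^{(1-\eta)/2}$.*

*Proof.* Let $\psi$ be either $\psi_M$ or $\varphi-\psi_M$, and suppose that $|\psi|\le A|\lambda|^{\beta-\eta}$. Condition on $X_{(0,\tau_N]}$, which is independent of $(X_s)_{s\le-m}$. Then $B_N(\psi)=\sum_{s\le-m}x_sX_s$, where $\hat x=\psi\hat X_{(0,\tau_N]}$.

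By (T1), the conditional second moments of the partial sums of this series are at most $K\|x\|_w^2$. Fatou's lemma and Lemma 4 give
$$\mathbb E^0B_N(\psi)^2\le KA^2\,\mathbb E^0\int|\lambda|^{2(\beta-\eta)-2d}|\hat X_{(0,\tau_N]}|^2\le KA^2N.$$
Lemma 4 applies exactly because $\beta-\eta$ satisfies (4).

For $M\le N$ we have $B_N(\psi_M)=B_M(\psi_M)$, since only the times $t\le M\le\tau_M$ contribute. We can take $A=K$ for $\psi_M$ and $A=KM^{-\eta}$ for $\varphi-\psi_M$. Hence
$$\|B_N(\varphi)\|_2\le K\sqrt M+KM^{-\eta}\sqrt N.$$
Choose $M=\lfloor\sqrt N\rfloor$. ∎

The sum of $H_t$ over a cycle splits as
$$\sum_{\tau_{i-1}<t\le\tau_i}H_t=\xi_i+\zeta_i,\qquad \zeta_i=2B_1(\varphi)\circ\mathsf S^{i-1}.$$
By Kac's formula the left side is integrable and centered. By Lemma 5, $\zeta_i\in L^2$. Hence $\xi_i$ is integrable and $\mathbb E^0\xi_i+\mathbb E^0\zeta_i=0$. We denote the centered variables by $\bar\xi_i$ and $\bar\zeta_i$.

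The variable $\sum_{i=1}^N\zeta_i-2B_N(\varphi)$ depends only on the cycles $0,\dots,N$. It is therefore independent of $\mathcal F_{-2}$. Shifting by two indices, we obtain
$$\Big\|\mathbb E^0\Big[\sum_{i=1}^{N+2}\bar\zeta_i\,\Big|\,\mathcal F_0\Big]\Big\|_2\le2\|\bar\zeta_1\|_2+2\|B_N(\varphi)\|_2\le KN^{(1-\eta)/2}. \tag{8}$$
Thus (T2) always applies to $(\bar\zeta_i)$.

The variable $\xi_i$ depends only on the cycles $i-1$ and $i$. So $(\xi_j)_{j\ge i+3}$ is independent of $\mathcal F_i$. With $E_i=\mathbb E^0[\bar\xi_{i+1}+\bar\xi_{i+2}\mid\mathcal F_i]$, this gives the martingale–coboundary decomposition $\bar\xi_i=D_i+E_{i-1}-E_i$.

Let $N(n)=\max\{i:\tau_i\le n\}$. Under $\mathbb P$, both $E_{N(n)}$ and $\sum_{\tau_{N(n)}<t\le n}H_t$ are stationary sequences in $n$. They are thus bounded in probability under $\mathbb P$, and also under $\mathbb P^0$. Consequently
$$\sum_{t=1}^nH_t=\sum_{i=1}^{N(n)}(\bar\xi_i+\bar\zeta_i)+O_{\mathbb P^0}(1)=\sum_{i=1}^{N(n)}(D_i+\bar\zeta_i)+O_{\mathbb P^0}(1). \tag{9}$$

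### 6.3. Proof of Theorem 3

*Step 1: the limit laws.* Suppose that $D_1\in L^2$. The $D_i$ are martingale differences, so by (8), (T2) applies to $D_i+\bar\zeta_i$. With $c_N=\sqrt N$, the normalized partial sum process converges to a Brownian motion $Z$ with covariance $\mu I$, where
$$I=\frac1\mu\lim_{N\to\infty}\frac1N\mathrm{Var}^0\Big(\sum_{i=1}^N(D_i+\zeta_i)\Big). \tag{10}$$

Under (S) the $D_i$ are iid, so their partial sum process, divided by $c_N$, converges to $Z$ in the Skorokhod topology. The contribution of the $\bar\zeta_i$ is uniformly negligible by the maximal bound in (T2).

In both cases $N(n)/n\to1/\mu$ almost surely, and $Z$ is almost surely continuous at each fixed time. By (9),
$$c_n^{-1}\sum_{t=1}^{\lfloor nu\rfloor}H_t\Rightarrow Z(u/\mu),\qquad 0\le u\le1, \tag{11}$$
in the sense of finite-dimensional distributions, under $\mathbb P^0$. By (T4) the same holds under $\mathbb P$. Lemma 3 now gives (b) and the sufficiency in (a).

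For the necessity, take $\varphi$ scalar and suppose that $\bar Q_n/\sqrt n$ is bounded in probability. We work under $\mathbb P^0$ and put $S_j=\bar\xi_1+\dots+\bar\xi_j$.

*Step 2: removing the random index.* Put
$$U_n=S_{N(n)},\qquad U_n'=\sum_{i=2}^{N(n)}\bar\xi_i.$$
By Lemma 3, (9), (T2) and $N(n)\le n$,
$$\varepsilon(x):=\sup_{n\ge1}\mathbb P^0\big(|U_n|\vee|U'_n|>x\sqrt n\big)\to0\qquad\text{as }x\to\infty.$$

Let $e_j=e_0\circ\mathsf S^j$ be a conditional median of $\bar\xi_{j+1}+\bar\xi_{j+2}$ given $\mathcal F_j$. Given $k$, let $n=\lceil2\mu k\rceil$, and let $\iota$ be the first $j\ge1$ with $S_j+e_j>2x\sqrt n$. On $\{\tau_{j+2}\le n\}$ we have
$$U_n=S_j+(\bar\xi_{j+1}+\bar\xi_{j+2})+\big(U'_r\circ\mathsf S^{j+1}\big)\big|_{r=n-\tau_{j+1}}.$$
The process $U'\circ\mathsf S^{j+1}$ is independent of $\mathcal G_{j+1}$, whereas $\{\iota=j\}$ and $\tau_{j+1}$ are $\mathcal G_{j+1}$-measurable. So, given $\mathcal G_{j+1}$, the last term exceeds $x\sqrt n$ in absolute value with probability at most $\varepsilon(x)$. It follows that
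$$\tfrac12\mathbb P^0(\iota\le k)\le\sum_{j\le k}\mathbb P^0(\iota=j,\ \bar\xi_{j+1}+\bar\xi_{j+2}\ge e_j)\le\mathbb P^0(\tau_{k+2}>n)+2\varepsilon(x).$$
The first term on the right tends to zero as $k\to\infty$, and the law of $e_k$ does not depend on $k$. The same argument applies to $-\bar\xi_i$. Hence $S_k/\sqrt k$ is bounded in probability.

*Step 3: a truncated variance bound.* Split $S_{N(N+2)}$ into $N$ blocks of $N$ terms, each followed by a gap of two terms. The block sums are iid copies of $S_N$. The gaps have total $L^1$ norm $O(N)$.

By Step 2, the sum of the blocks is $O_{\mathbb P^0}(N)$. Choose $M$ so that this sum lies in $[-MN,MN]$ with probability at least $1/2$ for all $N$. If $S_N'$ is an independent copy of $S_N$, then (T3) gives
$$\mathbb E^0[(S_N-S_N')^2\wedge4M^2N^2]\le KN.$$
Let $\chi$ be the projection of $\mathbb R$ onto $[-MN,MN]$. Since $|\chi(x)-\chi(y)|\le|x-y|\wedge2MN$, we get
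$$\mathrm{Var}^0\chi(S_N)\le KN. \tag{12}$$

*Step 4: square integrability of $D_1$.* Let $\mathcal P_i=\mathbb E^0[\cdot\mid\mathcal F_i]-\mathbb E^0[\cdot\mid\mathcal F_{i-1}]$. For $1\le i\le N-2$ put $Y_i=\bar\xi_i+\bar\xi_{i+1}+\bar\xi_{i+2}$, so that $\mathcal P_iY_i=D_i$.

The variable $S_N-Y_i$ is the sum of an $\mathcal F_{i-1}$-measurable variable and a variable independent of $\mathcal F_i$. Hence $\mathcal P_i\chi(S_N-Y_i)=0$. Moreover
$$|\chi(S_N)-\chi(S_N-Y_i)-Y_i|\le|Y_i|\,\mathbf 1\{3\max_{j\le N}|S_j|>MN\}.$$
By the ergodic theorem, the probability of this event tends to zero. The $Y_i$ are integrable and identically distributed. Therefore
$$\max_{i\le N-2}\mathbb E^0|\mathcal P_i\chi(S_N)-D_i|\to0.$$
For every fixed $x>0$, orthogonality and (12) now give
$$(N-2)\big\{\mathbb E^0[D_1^2\wedge x^2]-o(1)\big\}\le\sum_{i=1}^{N-2}\|\mathcal P_i\chi(S_N)\|_2^2\le KN.$$
Let $N\to\infty$ and then $x\to\infty$. We obtain $\mathbb E^0D_1^2<\infty$. ∎

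### 6.4. Proof of Theorem 2

*Step 1: consistency and the Hessian.* Take $\beta\in(d_0-1/2,d_1)$. On a small neighborhood of $\Theta$, each derivative of $\gamma_\theta$ with respect to $\theta$ belongs to $\mathcal S(\beta)$, with constants uniform in $\theta$.

Let $\epsilon_t(\theta)=\sum_{j\ge0}\gamma_j(\theta)X_{t-j}$. Sobolev's inequality bounds the $C^2(\Theta)$ norm by the $L^2(d\theta)$ norms of finitely many derivatives on this neighborhood. Applying Lemma 2 to these derivatives, with $d=d_0$, we obtain
$$\mathbb E\|\epsilon_0\|_{C^2(\Theta)}^2<\infty,\qquad \mathbb E\|\epsilon_t-\tilde\epsilon_t\|_{C^2(\Theta)}^2\to0.$$
By the ergodic theorem for continuous random functions, $\mathcal L_n$ and its first two derivatives converge uniformly, in probability, to those of
$$\mathcal L(\theta)=\sigma^2\int|\gamma_\theta/\gamma_{\theta_0}|^2.$$

The ratio $\gamma_\theta/\gamma_{\theta_0}$ is a square summable power series with constant term one. So $\mathcal L(\theta)\ge\sigma^2$, with equality only if $\gamma_\theta=\gamma_{\theta_0}$. By (A1) this means $\theta=\theta_0$. Consistency follows, and so does $\int\Phi f=\partial\mathcal L(\theta_0)/\partial\theta=0$.

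Up to signs and the factor $2\sigma^2$, $J$ is the Gram matrix of the functions $z^i/a(z)$ for $1\le i\le p$, $z^j/b(z)$ for $1\le j\le q$, and $\log(1-z)$. They are linearly independent by (A1), so $J$ is invertible.

*Step 2: the score.* For $t\ge1$ let $y_t(\theta)=\sum_{s=1}^{t\wedge n}\gamma_{t-s}(\theta)X_s$. This equals $\tilde\epsilon_t(\theta)$ if $t\le n$. With $\varphi=\Phi$, Parseval's identity gives
$$Q_n-n\frac{\partial\mathcal L_n}{\partial\theta}(\theta_0)=2\sum_{j\ge1}y_{n+j}(\theta_0)\frac{\partial y_{n+j}}{\partial\theta}(\theta_0).$$
For every small $\eta>0$, the function $\gamma_{\theta_0}$ and its gradient belong to $\mathcal S(d_0-\eta)$. By Lemmas 2 and 1(a), each of the two factors on the right has $L^2$ norm at most
$$K\min(j^{-1/2+\eta},\,nj^{-1-d_0+\eta}).$$
Split the sum at $j=n^A$, with $A=4/(1+2d_0)$. Its $L^1$ norm is then $O(n^{2A\eta})$ for small $\eta$, and hence $o(\sqrt n)$.

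A Taylor expansion of the first order condition yields
$$(J+o_{\mathbb P}(1))\,n(\hat\theta_n-\theta_0)=-Q_n+o_{\mathbb P}(\sqrt n). \tag{13}$$
Finally $\Phi\in\mathcal S(2d_0-\eta)$. For small $\eta$, the exponent $2d_0-\eta$ satisfies (4) with $d=d_0$, because $d_0>-1/2$. Theorem 3 and (13) give all the assertions. ∎

### 6.5. Proof of Theorem 4

Write $d=d_0$.

(a) Put $\mathcal E_s=\int|\lambda|^s|\hat X_{(0,T_1]}|^2$ and take $0<\eta<d/2$. Since $|\Phi|\le K|\lambda|^{2d-\eta}$,
$$|\xi_1|\le K\mathcal E_{2d-\eta}+K\sum_{j=0}^{m-1}X_{-j}^2.$$
Each $|X_{-j}|$ is bounded by the variation over cycle $0$, and $r>4$. So the last sum is square integrable.

Lemma 4 gives $\mathbb E^0\mathcal E_{2d-1+\eta}<\infty$. Summation by parts gives $|\hat X_{(0,T_1]}|\le KV/|\lambda|$, so $\mathcal E_{1+\eta}\le KV^2$.

Let $\omega=(1-2\eta)/(2-2d)$, which lies in $(1/2,1)$. Then
$$2d-\eta=(1-\omega)(2d-1+\eta)+\omega(1+\eta).$$
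Hölder's inequality, applied first in $\lambda$ and then under $\mathbb P^0$, yields
$$\mathbb E^0\mathcal E_{2d-\eta}^2\le K\,\mathbb E^0\big[\mathcal E_{2d-1+\eta}^{2-2\omega}V^{4\omega}\big]\le K\big(\mathbb E^0\mathcal E_{2d-1+\eta}\big)^{2-2\omega}\big(\mathbb E^0V^{4\omega/(2\omega-1)}\big)^{2\omega-1}.$$
The exponent $4\omega/(2\omega-1)=(2-4\eta)/(d-2\eta)$ tends to $2/d$ as $\eta\to0$. Hence $\xi_1\in L^2$, and Theorem 2 applies.

(b) Let $A_k=k^d/\log(k+1)$. Take iid cycles whose lengths satisfy
$$\mathbb P^0(T_1=k)\propto\pi_k/A_k^2\asymp k^{-3}\log^2(k+1).$$
On a cycle of length $k$, let $X$ be constant and equal to $\pm A_k$, with an independent symmetric sign. Then
$$\mathrm{Cov}(X_0,X_h)=\mu^{-1}\mathbb E^0[A_{T_1}^2(T_1-h)_+],$$
which is proportional to $\rho(h)$ by (5). So $X$ is a weak FARIMA$(0,d,0)$ process. Since $V=2A_{T_1}$ and $2/d>4$,
$$\mathbb E^0V^{2/d}\le K\sum_kk^{-1}\{\log(k+1)\}^{2-2/d}<\infty.$$

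Here $\Phi=2|1-e^{i\lambda}|^{2d}\log|1-e^{i\lambda}|$ and $\xi_1=A_{T_1}^2F(T_1)$, where
$$F(k)=\int\Phi(\lambda)\Big|\sum_{t=1}^ke^{it\lambda}\Big|^2. \tag{14}$$
The function $\Phi$ is negative for $0<|\lambda|<\pi/3$, and the remaining frequencies contribute $O(1)$ to (14). Keeping only $|\lambda|\le1/k$, we get $-F(k)\ge K^{-1}k^{1-2d}\log k$ for large $k$. The $k$-th term of $\mathbb E^0\xi_1^2$ is then at least a constant times $1/k$. Thus $\mathbb E^0\xi_1^2=\infty$, and Theorem 2(a) concludes. ∎

### 6.6. Proof of Theorem 5

Set $c_n=\sqrt n$ in the normal case.

*Step 1: the limit of the statistic.* By stationarity, Lemma 3 and (13) apply to each block. By (11), the errors of the $k$ block estimators of $v'\theta_0$, multiplied by $n/c_n$, converge jointly to iid nondegenerate normal or stable variables $Z_1,\dots,Z_k$. The error of the full sample estimator, normalized in the same way, converges jointly with them to their average.

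The $Z_j$ have a density. Hence $n\Lambda_n/c_n$ has an almost surely positive limit in law, and $|v'(\hat\theta_n-\theta_0)|/\Lambda_n$ converges to a law with a continuous distribution function $\Psi$. In the normal case we obtain Student's law as stated.

*Step 2: subsamples centered at $\theta_0$.* Fix $x$ and put
$$I_t=\mathbf 1\{|v'(\hat\theta_{t,\ell}-\theta_0)|/\Lambda_{t,\ell}\le x\}.$$
This is a function of $X_{t+1},\dots,X_{t+\ell}$, and $\mathbb EI_t\to\Psi(x)$.

Since $\tau_2>m$, (M) shows that the process after $\tau_2$ is independent of $(X_s)_{s\le0}$ under $\mathbb P$. The sums $\sum_{t=0}^{r-1}I_t$ and $\sum_{t=0}^{r-1}I_{\tau_2+t}$ differ by at most $\tau_2\wedge r$. By stationarity, for $r\le n$,
$$\Big|\sum_{t=\ell}^{\ell+r-1}\mathrm{Cov}(I_0,I_t)\Big|\le2\,\mathbb E[\tau_2\wedge n].$$
The variance of the average of $I_0,\dots,I_{n-\ell}$ is therefore at most $K(\ell+\mathbb E[\tau_2\wedge n])/n$. This tends to zero by dominated convergence. So the average converges in probability to $\Psi(x)$.

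*Step 3: centering at $\hat\theta_n$.* Replacing $\theta_0$ by $\hat\theta_n$ changes the $t$-th ratio by at most $|v'(\hat\theta_n-\theta_0)|/\Lambda_{t,\ell}$. The numerator is $O_{\mathbb P}(c_n/n)$. It is $o_{\mathbb P}(c_\ell/\ell)$, because $c_n/n$ is regularly varying with a negative index and $\ell/n\to0$.

By Step 1, the expected proportion of indices $t$ with $\Lambda_{t,\ell}\le\varepsilon c_\ell/\ell$ is asymptotically as small as we wish when $\varepsilon$ is small. So the empirical distribution function that defines $\hat q_n$ also converges to $\Psi$ in probability at each point.

If $\Psi(x_1)<1-\alpha<\Psi(x_2)$, it follows that $\mathbb P(x_1\le\hat q_n\le x_2)\to1$. Step 1 and the continuity of $\Psi$ give the coverage. ∎

### 6.7. Proof of Theorem 6

Write $d=d_0$ and $\kappa=2-2d$. Assumption (M) holds with $m=0$, and
$$\mathrm{Cov}(X_0,X_k)=\mu^{-1}\,\mathbb Eu_1^2\;\mathbb E^0(T_1-k)_++\mathbb Es_1^2\,\mathbf 1\{k=0\}. \tag{15}$$
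FARIMA autocovariances with $d>0$ are asymptotic to a positive multiple of $k^{2d-1}$. By the monotone density theorem, $\mathbb P^0(T_1>k)\sim Ck^{-\kappa}$ for some $C>0$.

With $F$ as in (14) and $T=T_1$,
$$\xi_1=u_1^2F(T)+2u_1s_1\sum_{s,t=1}^T\Phi_{s-t}e_t+s_1^2\sum_{s,t=1}^T\Phi_{s-t}e_se_t.$$
Since $|\Phi|\le K|\lambda|^{2d-\eta}$, we have $|F(k)|\le Kk^{1-2d+\eta}$. For small $\eta$, $2(1-2d+\eta)<\kappa$. So the first term is square integrable.

Given $T$, the two double sums have means $0$ and $\Phi_0T$. Their conditional variances are at most $KT$, because $\Phi$ is bounded and $\mathbb Ee_1^4<\infty$. Therefore
$$\xi_1-\Phi_0s_1^2T_1\in L^2(\mathbb P^0). \tag{16}$$
Part (a) follows from Theorem 2(a).

In case (b), we have $\mathbb Es_1^4<\infty$ and $\kappa<2$. The lemma of Breiman (1965) on products of independent variables then gives $\mathbb P^0(s_1^2T_1>x)\sim C\,\mathbb E|s_1|^{2\kappa}x^{-\kappa}$. By (16), condition (S) holds with $c_N=N^{1/\kappa}$. The limit is $\Phi_0$ times a centered stable variable totally skewed to the right. Theorem 2(b) gives the result, since $1-1/\kappa=(1-2d)/(2-2d)$.

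Now let $p=q=0$. Then $\int|\gamma_\theta|^2=\Gamma(1+2d)/\Gamma(1+d)^2$. Its derivative $\Phi_0$ is positive for $d>0$, because $\Gamma'/\Gamma$ is increasing.

For $0\le x<\pi_1$, take $s_1^2=x$, $\mathbb Eu_1^2=1-x$, and $\mathbb P^0(T_1=k)\propto\pi_k-x\mathbf 1\{k=1\}$. By (5) and (15), the autocovariance of $X$ is $\rho$. We are in case (a) if $x=0$ and in case (b) otherwise.

In case (a) we have $s_1=0$, and (15) forces $\mathbb P^0(T_1=1)>0$. The $\zeta_i$ are martingale differences, because $u_i$ is centered and independent of $T_i$ and of the past. In particular $\mathbb E^0\xi_1=-\mathbb E^0\zeta_1=0$. Also $\mathbb E^0\xi_1\zeta_1=0$, because $\zeta_1$ is linear in the past, which is centered and independent of cycle $1$. Hence $I\ge\mathbb E^0\xi_1^2/\mu$. This is positive since $F(1)=\Phi_0>0$.

Finally let $r=\delta_2/\delta_1=(1+d)/(3-d)$ and
$$\varphi(\lambda)=\cos2\lambda-\cos3\lambda-r(\cos\lambda-\cos2\lambda).$$
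Then $\varphi\in\mathcal S(2d)$, $\int\varphi f=0$ and $\varphi_0=0$. The computation leading to (16) shows that $\xi_1\in L^2$ for this function. By Theorem 3,
$$\sqrt n\,(\hat r-r)\{\hat C(1)-\hat C(2)\}=Q_n/\sqrt n$$
is asymptotically normal. By ergodicity, $\hat C(1)-\hat C(2)$ converges to a positive constant. Since $d=(3r-1)/(1+r)$, the delta method completes the proof. ∎
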